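# Removing Rejection from Abstract Argumentation: How Many Arguments Does It Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rejection conditions (RCs) extend argumentation frameworks (AFs) by formulas or programs that an extension has to make inconsistent. Fichte, Hecher, Mahmood, and Meier separated this formalism from AFs and constrained AFs, assuming $\mathrm{NP}\neq\Sigma_2^p$. We ask how large a framework without RCs must be to have exactly the same non-empty extensions.

We give a framework with $2n$ arguments, 2-CNF conditions, and treewidth 3 for which an AF needs exactly $2^{n-1}$ additional arguments under stable, preferred, and stage semantics. Under semi-stable semantics it needs $2^n/n$, up to a factor of $O(\log n)$ in either direction. These bounds use no complexity assumption. For constrained AFs with arbitrary formulas, some family of frameworks with RCs requires superpolynomial size if and only if NP lacks polynomial-size formulas. Finally, twofold extensions simulate propositional and normal RCs under stable semantics in polynomial time.

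## 1 Introduction

Dung's argumentation frameworks (AFs) [4] describe a debate by arguments and attacks. A semantics then selects sets of arguments, called *extensions*. Several formalisms add logical conditions to this selection. Constrained AFs (CAFs) [3] require an extension to satisfy a formula. The rejection augmented frameworks (RCFs) of Fichte, Hecher, Mahmood, and Meier [9] attach a *rejection condition* (RC) to each argument and require the conditions of an extension to be jointly inconsistent.

In [9, Section 3.1], formalisms are compared by polynomial-time translations that preserve the non-empty extensions exactly. The authors conclude that neither AFs nor CAFs simulate RCFs unless $\mathrm{NP}=\Sigma_2^p$. Can the assumption be dropped? And is a translation merely hard to compute, or must its result be large?

These questions are most delicate for semi-stable and stage semantics, which maximize the range of an extension. Size bounds are usually derived by comparing the complexity of verifying a solution [10]. Here verification is coNP-complete already for AFs [6], and it stays in coNP when propositional RCs are added. Moreover, an AF can use arguments that are never accepted to make one candidate lose against another. We show that this mechanism can be almost useless, even against very simple RCs.

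| Target formalism | Additional arguments for $G_n$ | Reference |
|---|---|---|
| AF: stable, preferred, or stage | exactly $2^{n-1}$ | Thms. 6, 9 |
| AF: semi-stable | $\Omega(2^n/(n\log n))$ and $O(2^n\log n/n)$ | Thms. 6, 9 |
| CAF with a CNF constraint: the same four semantics | $\Omega(2^n/(n\log n))$, counting clauses too | Thm. 6 |
| AF with a shrinking: twofold (semi-stable, stable) | $O(n)$ | Thm. 11, Cor. 12 |

*Table 1: The cost of reproducing exactly the extensions of the RCF $G_n$ from Example 5, for $n\geq3$. All entries are unconditional.*

**Contributions.** We determine how far the separations of [9] can be strengthened.

1. The separation from AFs is unconditional and exponential, already at treewidth 3 (Table 1). Under stage semantics, the obvious translation spends one argument on each rejected set, and not one of these arguments can be saved. Semi-stable semantics saves a nearly linear factor and no more.
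2. For CAFs with arbitrary formulas, we identify the exact assumption that is needed. They fail to simulate RCFs in polynomial time if and only if NP lacks formulas constructible in polynomial time. The analogous statement holds for polynomial size.
3. RCFs simulate twofold extensions whose second semantics is stable [9]. We prove a converse for stable extensions of RCFs with propositional or normal RCs.

**Related Works.** Dunne et al. [5] characterized which families of sets are the extensions of an AF, using constructions of exponential size. Our general upper bound adapts their constructions. Baumann et al. [1] showed that arguments that are never accepted can be indispensable. Dvořák and Woltran [7, 8] studied the complexity of range maximization and translations between semantics. We borrow their use of self-attacking arguments to record an extension in its range.

Succinctness of knowledge representation formalisms goes back to Gogic et al. [10], and Strass [14] studied it for dialectical frameworks. Our hard family encodes parity, whose CNF size $2^{n-1}$ is classical. The stable and preferred cases of our lower bound are adaptations of this fact. Shen and Zhao [13] proved an exponential parity bound for canonical logic programs, where verification takes polynomial time. Lifschitz and Razborov [11] related translations of logic programs to formula lower bounds, and Theorem 10 follows their approach.

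The main new ingredient is Lemma 7, which handles range maximization. We know of no published unconditional superpolynomial size bound for an explicit family under semi-stable or stage semantics.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{d=1}^n 1/d$. Logarithms are binary.

**Abstract Argumentation.** An AF is a finite non-empty digraph $F=(A,R)$ of arguments and attacks. The *range* $S^+$ of $S\subseteq A$ consists of $S$ and the arguments attacked by $S$. The set $S$ is *conflict-free* if it contains no attack, and *naive* if it is $\subseteq$-maximal conflict-free. It *defends* an argument if it attacks all attackers of that argument. A conflict-free set $S$ is

- *admissible* if it defends its members;
- *complete* if it defends exactly its members;
- *stable* if $S^+=A$;
- *preferred* if it is $\subseteq$-maximal admissible;
- *semi-stable* if it is admissible and its range is $\subseteq$-maximal among admissible sets;
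- *stage* if its range is $\subseteq$-maximal among conflict-free sets.

A *semantics* is one of $\mathsf{conf},\mathsf{adm},\mathsf{comp},\mathsf{stab},\mathsf{pref},\mathsf{semi},\mathsf{stag}$. We write $\mathrm{ext}_\sigma(F)$ for the family of $\sigma$-extensions.

We use the following standard facts. Stable and stage extensions are naive, and the two notions coincide if a stable extension exists. Semi-stable extensions are preferred. A conflict-free union of admissible sets is admissible. Every admissible set is contained in a complete extension.

**Rejection Conditions.** An RCF [9] is a triple $G=(A,R,C)$, where $(A,R)$ is an AF. Either $C$ assigns a CNF to each argument (*propositional* RCs), or it assigns a ground logic program (*normal* or *disjunctive* RCs). Conditions may use arguments and auxiliary variables.

A set $E$ belongs to $\mathrm{ext}_\sigma(G)$ if $E\in\mathrm{ext}_\sigma(A,R)$ and
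$$\bigcup_{a\in E}C(a)\ \cup\ E\ \cup\ \{\bot\leftarrow a\mid a\in A\setminus E\}$$
is inconsistent, that is, has no model or no answer set, respectively. In particular, $\emptyset$ is never an extension. Consistency is in NP for propositional and normal RCs, and in $\Sigma_2^p$ for disjunctive RCs.

The *treewidth* of $G$ is that of its primal graph. This graph joins the two ends of each attack, any two variables sharing a clause or rule, and each argument to the variables of its RC.

**Constrained AFs.** A CAF is a triple $F=(A,R,\varphi)$, where $\varphi$ is a Boolean formula over $A$. A set $S$ is a *model* if $\varphi$ holds when exactly the members of $S$ are true.

We use the semantics as in [9]. Under $\mathsf{conf},\mathsf{adm},\mathsf{comp},\mathsf{stab}$, the extensions are those of $(A,R)$ that are models. Preferred extensions are the $\subseteq$-maximal admissible models. Semi-stable and stage extensions have maximal range among the admissible and the conflict-free models, respectively. An AF is a CAF whose constraint is the empty CNF.

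**Subcubes.** A *subcube* of $\{0,1\}^n$ is obtained by fixing some coordinates. The other coordinates are *free*, and their number is the *dimension*. A point is *odd* or *even* according to its number of ones. We write $x\oplus e_i$ for $x$ with coordinate $i$ flipped. A non-empty intersection of subcubes is a subcube, and a subcube without odd points is a single point.

## 3 Simulating RCFs by AFs

We compare frameworks as in [9], but measure size and allow the semantics to change.

**Definition 1.** An AF or CAF $F$ *realizes* a family $\mathcal E$ *under* $\tau$ if $\mathrm{ext}_\tau(F)\setminus\{\emptyset\}=\mathcal E$. If $\mathcal E$ is the family of extensions of an RCF $G$, the arguments of $F$ outside $G$ are called *additional*.

Our upper bounds use one gadget.

**Definition 2.** Let $(A',R')$ have a symmetric attack relation without self-attacks, and let $T\subseteq D\subseteq A'$. The *guard* $\langle D,T\rangle$ is a fresh self-attacking argument that attacks every member of $T$ and is attacked by every member of $A'\setminus D$.

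Adding guards leaves the conflict-free sets unchanged. For a conflict-free set $S$, the guard $\langle D,T\rangle$ lies outside $S^+$ if and only if $S\subseteq D$. Further, $S$ is inadmissible if and only if some guard has $S\subseteq D$ and $S\cap T\neq\emptyset$.

**Theorem 3.** *Let $G=(A,R,C)$ be an RCF with $m$ arguments, and let $\nu\leq3^{m/3}$ be the number of naive sets of $(A,R)$. Then an AF realizes $\mathrm{ext}_\sigma(G)$ under $\sigma$ with at most $\nu$ additional arguments if $\sigma\in\{\mathsf{stab},\mathsf{stag}\}$, and with at most $(m+1)\nu+m$ if $\sigma\in\{\mathsf{pref},\mathsf{semi}\}$.*

*Proof.* The bound on $\nu$ is due to Moon and Moser [12]. Let $\mathcal E=\mathrm{ext}_\sigma(G)$. If $\mathcal E$ is empty, take a single self-attacking argument. Otherwise, delete the self-attacking arguments and make all remaining attacks mutual.

"$\mathsf{stab},\mathsf{stag}$": Add $\langle N,\emptyset\rangle$ for each naive set $N\notin\mathcal E$. The stable extensions are now the members of $\mathcal E$. Since $\mathcal E\neq\emptyset$, so are the stage extensions.

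"$\mathsf{pref},\mathsf{semi}$": A naive set $N$ contains at most one preferred extension of $(A,R)$, because the union of two would be admissible. Let $E_N$ be the member of $\mathcal E$ contained in $N$, or $\emptyset$ if there is none. For each $N$, add $\langle N,N\setminus E_N\rangle$, and add $\langle N\setminus\{a\},N\setminus\{a\}\rangle$ for each $a\in E_N$.

Members of $\mathcal E$ remain admissible, since a member contained in $N$ equals $E_N$. Any other non-empty subset of $N$ meets $N\setminus E_N$ or omits some $a\in E_N$, so it is inadmissible. Thus the preferred extensions form the antichain $\mathcal E$.

Finally, add for each remaining $a\in A$ a self-attacking argument whose only other attacker is $a$. Inclusion of ranges then coincides with inclusion of sets, so the semi-stable extensions are the preferred ones. ∎

Under these four semantics, therefore, RCs produce no new families of extensions. What they can offer is a smaller description.

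**Example 4.** The CAF on $\{a,b,c\}$ with no attacks and constraint $\neg(a\wedge b\wedge c)$ has preferred extensions $\{a,b\}$, $\{a,c\}$, and $\{b,c\}$. No RCF has this family under the four semantics above. Indeed, $\{a,b,c\}$ would be conflict-free, and it would be admissible if the three pairs were. The simulation of preferred CAF extensions in [9] therefore has to change the semantics, as the proof given there does.

The following frameworks are our hard instances.

**Example 5.** For $n\geq3$, let $G_n=(A_n,R_n,C_n)$, where $A_n=\{a_i^0,a_i^1\mid i\in[n]\}$ and $R_n$ consists of the mutual attacks between $a_i^0$ and $a_i^1$. Take auxiliary variables $p_0,\dots,p_{n-1}$, put $p_n=p_0$, and set
$$C_n(a_i^0)=(p_{i-1}\leftrightarrow p_i),\qquad C_n(a_i^1)=(p_{i-1}\leftrightarrow\neg p_i).$$
Each RC consists of two binary clauses and mentions no argument. The primal graph is a cycle with a 4-clique attached along each edge, so it has treewidth 3.

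For $x\in\{0,1\}^n$, let $E_x=\{a_i^{x_i}\mid i\in[n]\}$. Each $E_x$ is an extension of $(A_n,R_n)$ under every semantics. Its RCs state $p_{i-1}\oplus p_i=x_i$ around the cycle, which is inconsistent exactly if $x$ is odd. Every other conflict-free set omits an equation of the cycle and has consistent RCs. Hence, for every semantics $\sigma$,
$$\mathrm{ext}_\sigma(G_n)=\mathcal O_n:=\{E_x\mid x\text{ is odd}\}.$$

## 4 How Large Must the AF Be?

We prove the lower bounds for AFs and for CAFs with CNF constraints together.

**Theorem 6.** *Let $n\geq3$, and let $F=(B,R,\varphi)$ realize $\mathcal O_n$ under $\tau$ with $h$ additional arguments, where $\varphi$ is a CNF with $c$ clauses.*

1. *If $\tau\in\{\mathsf{conf},\mathsf{adm},\mathsf{stab},\mathsf{pref}\}$, then $h+c\geq2^{n-1}$.*
2. *If $\tau\in\{\mathsf{comp},\mathsf{stag}\}$ and $c=0$, then $h\geq2^{n-1}$.*
3. *If $\tau\in\{\mathsf{semi},\mathsf{stag}\}$, then $h+c\geq2^{n-1}/(2+nH_n)$.*

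### 4.1 Range Maximization on the Hypercube

For a fixed argument $v$, the points $x$ with $v\notin E_x^+$ form a subcube or the empty set. Maximizing the range thus means minimizing the set of subcubes in which a point lies.

Formally, let $(K_v)_{v\in B}$ be a finite family in which each $K_v$ is empty or a subcube of $\{0,1\}^n$. Put $M(x)=\{v\mid x\in K_v\}$. Given a set $W\subseteq\{0,1\}^n$ of *feasible* points, call $x\in W$ *optimal* if no $y\in W$ has $M(y)\subsetneq M(x)$.

**Lemma 7.** *Suppose that the optimal points are exactly the odd points. Let $b$ be the number of infeasible points, and let $s$ be the number of $v$ with $|K_v|=1$. Then*
$$2^{n-1}\leq s+(1+nH_n)\,b.$$

The bound does not depend on the number of subcubes of positive dimension. To prove it, we match every feasible even point with a better odd point. We then show that such subcubes separate only a few matched pairs.

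*Proof.* **Step 1: A matching.** For odd $y$, let $Z(y)=\bigcap_{v\in M(y)}K_v$, where the empty intersection is $\{0,1\}^n$. This is a subcube, and $x\in Z(y)$ if and only if $M(y)\subseteq M(x)$. Since all odd points are optimal,
$$M(y')=M(y)\quad\text{and}\quad Z(y')=Z(y)\qquad\text{for every odd }y'\in Z(y).\tag{1}$$

Fix a free coordinate $i(Z)$ for every subcube $Z$ of positive dimension. An even point $x\in W$ is not optimal. By finiteness, we can choose an optimal, hence odd, point $y$ with $M(y)\subsetneq M(x)$. The subcube $Z(y)$ contains both $x$ and $y$, so we may define
$$\mu(x)=x\oplus e_{i(Z(y))}.$$
This is an odd point of $Z(y)$. By (1),
$$M(\mu(x))\subsetneq M(x).\tag{2}$$
Also by (1), $x=\mu(x)\oplus e_{i(Z(\mu(x)))}$, so $\mu$ is injective. All infeasible points are even. Therefore exactly $b$ odd points lie outside the image of $\mu$.

**Step 2: Closed subcubes.** Call a subcube $K$ *closed* if $\mu(x)\in K$ implies $x\in K$ for every even $x\in W$. An even point $x\in W$ *exits* $K$ if $x\in K$ and $\mu(x)\notin K$. Non-empty intersections of closed subcubes are closed. By (2), every non-empty $K_v$ is closed, and every even $x\in W$ exits some $K_v$.

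Let $X$ be the set of even feasible points that exit a closed subcube of positive dimension. Any other even feasible point $x$ satisfies $K_v=\{x\}$ for some $v$. Thus
$$2^{n-1}-b\leq s+|X|.\tag{3}$$
For $x\in X$, choose a closed subcube $L_x$ that $x$ exits and whose dimension $d(x)\geq1$ is as small as possible.

**Step 3: Alternating paths.** Fix $j\in[n]$, and let $X_j=\{x\in X\mid j\text{ is free in }L_x\}$. Consider the digraph on $\{0,1\}^n$ with arcs
$$\mu(x)\to x\quad(x\in W\text{ even}),\qquad x\to x\oplus e_j\quad(x\text{ even}).$$
All in-degrees and out-degrees are at most one. The vertices of out-degree zero are the $b$ odd points outside the image of $\mu$. Hence the digraph is a disjoint union of directed cycles and exactly $b$ directed paths.

No arc leaves a closed subcube in which $j$ is free. So, for $x\in X_j$, every vertex reachable from $x$ lies in $L_x$. The predecessor $\mu(x)$ does not lie in $L_x$. Therefore $x$ is on one of the $b$ paths.

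Suppose that distinct $x,x'\in X_j$ lie on the same path, with $x$ first. Then $L_x$ contains $\mu(x')$ and $x'$. The intersection $L_x\cap L_{x'}$ is a closed subcube in which $j$ is free, and $x'$ exits it. By the minimality of $d(x')$, this intersection equals $L_{x'}$, so $L_{x'}\subseteq L_x$. The inclusion is strict because $\mu(x')\in L_x\setminus L_{x'}$. Hence $d(x')<d(x)$.

**Step 4: Counting.** By Step 3, for all $d$ and $j$, the set $X_j$ contains at most $b$ points with $d(x)=d$. Each $x\in X$ lies in exactly $d(x)$ of the sets $X_j$. Thus $X$ contains at most $nb/d$ points with $d(x)=d$. Summing over $d$ gives $|X|\leq nH_nb$, and (3) completes the proof. ∎

### 4.2 Lower Bounds

*Proof of Theorem 6.* We have $A_n\subseteq B$. Since $n\geq3$, any two arguments $a_i^\beta,a_j^\gamma$ with $i\neq j$ occur together in a member of $\mathcal O_n$. Attacks within $A_n$ can therefore only join $a_i^0$ and $a_i^1$. In particular, every $E_x$ is conflict-free in $F$.

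For $v\in B$, put $K_v=\{x\mid v\notin E_x^+\}$. This set is defined by forbidding certain members of $A_n$, so it is empty or a subcube. For $v\in A_n$, it is empty or has $2^{n-1}\geq4$ points. We record two facts.

*(a) At most $c$ of the sets $E_x$ violate $\varphi$.* The points whose sets violate a given clause form a subcube or the empty set. None of them is odd, so there is at most one.

*(b) If all members of $\mathcal O_n$ are admissible, at most $h$ of the sets $E_x$ are inadmissible.* Suppose that $E_x$ is inadmissible. Then $x$ is even, and there are $i$ and an attacker $v$ of $a_i^{x_i}$ with $x\in K_v$. For every $y$ in the subcube $K_v\cap\{y\mid y_i=x_i\}$, the set $E_y$ is inadmissible. This subcube has no odd point and thus equals $\{x\}$. Hence $|K_v|\leq2$, so $v$ is additional and $x$ is the only even point of $K_v$. Distinct points $x$ therefore yield distinct additional arguments.

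We now go through the semantics.

"$\mathsf{conf},\mathsf{adm},\mathsf{pref}$": Let $x$ be even. Under $\mathsf{conf}$, the set $E_x$ violates $\varphi$, so (a) applies. Under $\mathsf{adm}$ and $\mathsf{pref}$, it is not an admissible model, since it is contained in no extension. Apply (a) and (b).

"$\mathsf{comp}$ with $c=0$": Every admissible set is contained in a complete extension. So $E_x$ is inadmissible for all even $x$, and (b) applies.

"$\mathsf{stab}$": No $K_v$ contains an odd point. Thus each non-empty $K_v$ is a single point and belongs to an additional argument. For even $x$, either $E_x$ violates $\varphi$ or $x$ lies in some $K_v$. With (a), this gives $h+c\geq2^{n-1}$.

"$\mathsf{semi},\mathsf{stag}$": Let $W$ consist of those $x$ for which $E_x$ is an admissible model or a model, respectively. Note that $M(x)=B\setminus E_x^+$. Odd points are optimal because their sets are extensions. If $x\in W$ is even, then $E_x$ is not an extension, so by finiteness some extension has a strictly larger range. That extension is non-empty and hence equals $E_y$ for an odd $y$. So $x$ is not optimal, and Lemma 7 applies.

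We have $s\leq h$. Under $\mathsf{stag}$, fact (a) gives $b\leq c$. For $c=0$, the lemma therefore yields $h\geq2^{n-1}$. Under $\mathsf{semi}$, facts (a) and (b) give $b\leq h+c$. In both cases, $2^{n-1}\leq(2+nH_n)(h+c)$. ∎

For stable and preferred semantics, a ternary variant also attains the base $3^{1/3}$ of Theorem 3.

**Observation 8.** *For $n\geq3$, there is an RCF of size $O(n)$ with $3n$ arguments and propositional RCs whose stable extensions an AF can realize under $\mathsf{stab}$ or $\mathsf{pref}$ only with at least $3^{n-1}$ additional arguments.*

*Proof.* Use triples $\{a_i^\beta\mid\beta\in\mathbb Z_3\}$ of mutually attacking arguments. Let the RC of $a_i^\beta$ be a constant-size CNF encoding $p_i=p_{i-1}+\beta$ over $\mathbb Z_3$, with $p_n=p_0$. The stable extensions, which are also the preferred ones, are the sets $E_x$ with $\sum_i x_i\neq0$.

In a realizing AF, every $E_x$ is again conflict-free, and each $K_v$ is a product of subsets of $\mathbb Z_3$. For an original argument $v$, this product is empty or has at least $3^{n-1}>3$ points. A product containing only zero-sum points has at most one element.

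Let $x$ have sum zero. Under $\mathsf{stab}$, it follows that $K_v=\{x\}$ for some $v$. Under $\mathsf{pref}$, the argument for (b) gives $v$ and $i$ with $K_v\cap\{y\mid y_i=x_i\}=\{x\}$. In both cases $|K_v|\leq3$, so $v$ is additional, and $x$ is the only zero-sum point of $K_v$. There are $3^{n-1}$ zero-sum points. ∎

### 4.3 Upper Bounds

Next, we show that the bound $2^{n-1}$ is exact for stable, preferred, and stage semantics, and that semi-stable semantics really does better.

**Theorem 9.** *An AF realizes $\mathcal O_n$ under $\mathsf{stab}$, $\mathsf{pref}$, and $\mathsf{stag}$ with $2^{n-1}$ additional arguments. Under $\mathsf{semi}$, $O(2^n\log n/n)$ additional arguments suffice.*

*Proof.* "$\mathsf{stab},\mathsf{pref},\mathsf{stag}$": Add to $(A_n,R_n)$ the guard $\langle E_x,E_x\rangle$ for every even $x$. The stable extensions, and hence the stage extensions, are the members of $\mathcal O_n$. For even $x$, the set $E_x$ is inadmissible. Every other conflict-free set is contained in a member of $\mathcal O_n$. So the preferred extensions are also the members of $\mathcal O_n$.

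"$\mathsf{semi}$": We apply a Hamming code to block parities, in the spirit of the approximation of parity by Blais and Tan [2]. Let $n$ be large and $d=\lceil2\log n\rceil$. Let $q=2^r$ be the largest power of two with $q\leq n/d$. Partition $[n]$ into blocks $I_\gamma$, for $\gamma\in\mathbb F_2^r$, each of size at least $d$. Define the *syndrome*
$$\mathrm{syn}(x)=\sum_{\gamma\in\mathbb F_2^r}\Big(\sum_{i\in I_\gamma}x_i\Big)\gamma\ \in\ \mathbb F_2^r.$$

A *$\gamma$-cube* is a subcube whose set of free coordinates is $I_\gamma$. Its odd points share one syndrome $z$, and its even points have syndrome $z+\gamma$. Let $\mathcal K$ consist of all $0$-cubes and, for each $\gamma\neq0$, those $\gamma$-cubes whose odd points have syndrome $0$. Call a point *excluded* if it is even and has syndrome $0$. Add to $(A_n,R_n)$ the guards

- $\langle E_x,E_x\rangle$ for each excluded $x$;
- $\langle\bigcup_{x\in K}E_x,\emptyset\rangle$ for each $K\in\mathcal K$.

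Then $E_x$ is admissible if and only if $x$ is not excluded. Every other admissible set is contained in an admissible $E_x$ of strictly larger range. The range of an admissible $E_x$ omits exactly the guards of the cubes in $\mathcal K(x)=\{K\in\mathcal K\mid x\in K\}$. There are three kinds of non-excluded points.

1. If $x$ is odd and $\mathrm{syn}(x)\neq0$, then $\mathcal K(x)$ consists of the $0$-cube through $x$.
2. If $x$ is even and $\mathrm{syn}(x)=\gamma\neq0$, then $\mathcal K(x)$ consists of the $0$-cube and the $\gamma$-cube through $x$.
3. If $x$ is odd and $\mathrm{syn}(x)=0$, then $|\mathcal K(x)|=q$.

A point of the second kind loses against any odd point of its $0$-cube, since that point is of the first kind.

Now let $y$ be odd, and suppose that a non-excluded $x$ has $\mathcal K(x)\subseteq\mathcal K(y)$. Then $x$ and $y$ lie in the same $0$-cube and have the same syndrome. If this syndrome is non-zero, both families consist of that $0$-cube alone. If it is zero, both have $q$ members. So the inclusion is not strict, and the semi-stable extensions are exactly the members of $\mathcal O_n$.

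The linear map sending a point to its parity and its syndrome is onto $\mathbb F_2^{r+1}$. Hence $2^{n-1}/q$ points are excluded. Further, $|\mathcal K|\leq q2^{n-d}\leq2^n/n$. Since $q>n/(2d)$, the bound follows. ∎

## 5 Constraints and Shrinkings

We turn to the two other comparisons made in [9].

**Comparison to CAFs.** Parity has formulas of quadratic size, so Theorem 6 does not extend to arbitrary constraints. For them, a superpolynomial bound turns out to be equivalent to an open problem in circuit complexity. The main step is to show that range maximization cannot make up for a small formula.

**Theorem 10.** *The following statements are equivalent.*

1. *Every language in NP has polynomial-size Boolean formulas.*
2. *For every semantics $\sigma$ and RCF $G$, a CAF of size polynomial in that of $G$ realizes $\mathrm{ext}_\sigma(G)$ under $\sigma$.*
3. *There is a semantics $\tau$ such that, for every RCF $G$ with propositional RCs, a CAF of size polynomial in that of $G$ realizes $\mathrm{ext}_{\mathsf{stab}}(G)$ under $\tau$.*

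*They remain equivalent if the formulas must be computable in time polynomial in their number of inputs, and the CAFs in polynomial time from $G$.*

*Proof.* "1 ⇒ 2": Statement 1 extends to $\Pi_2^p$. To see this, write a $\Pi_2^p$ property of $w$ as $\forall y\,P(w,y)$ with $P$ in NP, and take a polynomial-size formula $\theta$ for $P$. The statement $\exists y\,\neg\theta(w,y)$ is an NP property of the pair $(\theta,w)$. Take a formula for this property, fix the bits encoding $\theta$, and negate.

Deciding $E\in\mathrm{ext}_\sigma(G)$ is in $\Pi_2^p$. Encode $E$ by its characteristic vector and fix the bits encoding $G=(A,R,C)$. This gives a polynomial-size formula $\varphi$ over $A$ whose models are the members of $\mathrm{ext}_\sigma(G)$. All models are $\sigma$-extensions of $(A,R)$, so maximization among them discards none. Thus $(A,R,\varphi)$ is as required.

"2 ⇒ 3": Take $\tau=\mathsf{stab}$.

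"3 ⇒ 1": Let $L\in\mathrm{NP}$ and $n\geq3$. Put
$$U=\{x\in\{0,1\}^n\mid x\text{ is odd, or }(x_1,\dots,x_{n-1})\notin L\}.$$
The Cook–Levin construction gives a CNF over $A_n$ and auxiliary variables that is satisfiable under the assignment $E_x$ exactly if $x\notin U$. Assign this CNF to every argument of $(A_n,R_n)$. The resulting RCF has stable extensions $\{E_x\mid x\in U\}$. Let $F$ be a polynomial-size CAF realizing them under $\tau$.

The definitions directly give polynomial-size formulas in $x$ expressing that $E_x$ is a model, conflict-free, admissible, complete, or stable, and that $v\in E_x^+$. For $\tau\in\{\mathsf{conf},\mathsf{adm},\mathsf{comp},\mathsf{stab}\}$, this yields a formula for $U$. For $\tau=\mathsf{pref}$, all non-empty extensions have $n$ members, so $x\in U$ if and only if $E_x$ is an admissible model.

For $\tau\in\{\mathsf{semi},\mathsf{stag}\}$, define $W$ and $K_v$ as in the proof of Theorem 6. We claim that
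$$x\in U\iff x\in W\text{ and there is no }i\text{ with }x\oplus e_i\in W\text{ and }E_x^+\subsetneq E_{x\oplus e_i}^+.\tag{4}$$
The direction from left to right is immediate.

For the converse, let $x\in W\setminus U$. Then $x$ is even, and $E_x^+\subsetneq E_y^+$ for some $y\in U$. Choose $i$ with $x_i\neq y_i$, and put $x'=x\oplus e_i$. This point is odd, so $x'\in U\subseteq W$. Every $K_v$ containing $y$ contains $x$ and, being a subcube, also contains $x'$. Hence $E_{x'}^+\subseteq E_y^+$, and equality holds because $E_{x'}$ is an extension. Thus $E_x^+\subsetneq E_{x'}^+$, which proves (4). The right side of (4) has a polynomial-size formula.

In every case, we substitute $x_1\oplus\dots\oplus x_{n-1}$ for $x_n$ in the formula for $U$ and negate. The result is a polynomial-size formula for $L$ on inputs of length $n-1$.

All constructions above take polynomial time, which proves the last assertion. ∎

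If NP has formulas constructible in polynomial time, then $\mathrm P=\mathrm{NP}$. The assumption $\mathrm{NP}\neq\Sigma_2^p$ in the separation of [9] can therefore be relaxed to the absence of such formulas, and no further.

**Comparison to Twofold Extensions.** Following [9], a *shrinking* of an AF $F$ is a subset $S$ of its arguments. A set $E$ is a *twofold $(\sigma_1,\sigma_2)$-extension* of $(F,S)$ if $E\in\mathrm{ext}_{\sigma_1}(F)$ and $E\cap S$ is a $\sigma_2$-extension of the AF induced by $S$.

RCFs simulate twofold $(\sigma,\mathsf{stab})$-extensions [9]. We prove a converse. The idea is that a rejected set loses against an extension encoding a solution of its RCs, and the shrinking then discards that extension.

**Theorem 11.** *Given an RCF $G=(A,R,C)$ with propositional or normal RCs, one can construct in polynomial time an AF $F$ such that the twofold $(\mathsf{semi},\mathsf{stab})$-extensions of $(F,A)$ are exactly the stable extensions of $G$.*

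*Proof.* Call $E\subseteq A$ *rejected* if it is stable in $(A,R)$ but not in $G$. This is an NP property. By the Cook–Levin construction, we obtain a CNF $\psi$ over variables $V\supseteq A$ whose models, restricted to $A$, are exactly the rejected sets. We add the clause $u\vee\neg u$ for each $u\in V$.

Besides $A$, the AF $F$ has an argument $t$ and a *literal argument* $[\ell]$ for each literal $\ell$ over $V$. It also has self-attacking arguments $w$, $g$, $k_c$ for $c\in\psi$, and *markers* $m_a$ for $a\in A$. The remaining attacks are those of $R$ and the following.

1. The arguments $[u]$ and $[\neg u]$ attack each other.
2. The argument $[\ell]$ attacks $k_c$ if $\ell\in c$, and each $k_c$ attacks $t$.
3. The argument $w$ attacks all literal arguments.
4. The argument $t$ attacks $w$, $g$, and all of $A$.
5. Each $a\in A$ attacks $t$, $w$, all literal arguments, and all $k_c$.
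6. For $a\in A$, both $a$ and $[a]$ attack $m_a$.

By item 5, an admissible set meeting $A$ is contained in $A$. A non-empty admissible set disjoint from $A$ contains $t$, because literal arguments must be defended against $w$. It must then attack every $k_c$. Hence it has the form
$$D_\beta=\{t\}\cup\{[\ell]\mid\beta\models\ell\}$$
for a model $\beta$ of $\psi$. Conversely, each such $D_\beta$ is admissible. Its range omits exactly the markers $m_a$ with $\beta(a)=0$.

The AF induced by $A$ is $(A,R)$, whose stable extensions are non-empty. Every twofold extension is therefore contained in $A$ and stable in $(A,R)$. Let $E$ be any stable extension of $(A,R)$. It is admissible in $F$, and its range omits exactly $g$ and the markers $m_a$ with $a\notin E$. It remains to show that $E$ is semi-stable in $F$ if and only if it is not rejected.

"⇒": If $E$ is rejected, choose a model $\beta$ of $\psi$ that restricts to $E$. Then $D_\beta^+=E^+\cup\{g\}$, so $E$ is not semi-stable.

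"⇐": Suppose that an admissible set $D$ has $D^+\supsetneq E^+$. If $D\subseteq A$, the markers give $D\supseteq E$. As $E$ is naive in $(A,R)$, this means $D=E$, a contradiction. So $D=D_\beta$ for some model $\beta$. The markers show that $E$ is contained in the rejected set determined by $\beta$. Both sets are stable in $(A,R)$, so they coincide and $E$ is rejected. ∎

**Corollary 12.** *The family $\mathcal O_n$ is the family of twofold $(\mathsf{semi},\mathsf{stab})$-extensions of an AF with $O(n)$ arguments and a suitable shrinking. It is also the family of semi-stable extensions of an RCF with $O(n)$ arguments in which every RC is $\top$ or $\bot$.*

*Proof.* Apply Theorem 11 to $G_n$. Here $\psi$ needs only $O(n)$ variables and clauses. It states that exactly one of $a_i^0,a_i^1$ holds for each $i$, and it contains $\neg a\vee c$ for each $a\in A_n$ and $c\in C_n(a)$.

For the second statement, give the RC $\bot$ to the members of $A_n$ and $\top$ to all other arguments of $F$. This retains the semi-stable extensions of $F$ that meet $A_n$, and these are subsets of $A_n$. A proper subset of some $E_x$ has a smaller range than the admissible set $E_x$. The retained extensions are therefore exactly the twofold ones. ∎

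Under semi-stable semantics, the exponential gap of Theorem 6 thus arises even for RCs without variables. The order of the two operations is what matters. A CNF constraint applied before range maximization needs exponential size for $\mathcal O_n$, whereas a trivial test applied afterwards needs only linearly many arguments.

## 6 Conclusion and Future Work

Under stable, preferred, semi-stable, and stage semantics, rejection conditions can always be removed, but the cost can be exponential. This holds without assumptions for 2-CNF conditions at treewidth 3. For CAFs with arbitrary formulas, an unconditional superpolynomial bound would amount to a superpolynomial formula lower bound for NP.

Our lower bounds concern exact preservation of the non-empty extensions, the notion used in [9]. They do not cover translations that accept auxiliary arguments and project them away.

Two quantitative gaps remain. First, the semi-stable bounds for $\mathcal O_n$ differ by a factor of $O(\log^2n)$. Second, consider RCFs of polynomial size with $m$ arguments. Under semi-stable and stage semantics, their worst-case cost lies between $2^{m/2}\approx1.414^m$ and $3^{m/3}\approx1.442^m$, up to polynomial factors. The matching in Lemma 7 relies on each coordinate having two values, so it does not apply to the frameworks of Observation 8.

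It would also be interesting to treat collective attacks. There, the points whose range omits an argument need not form a subcube.
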